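# Approximate Symmetries Survive Weight Freezing: Sharp Bounds for Gaussian Teacher Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Freezing some weights of a neural network can remove the permutation symmetries of its computation graph, and such networks often interpolate well without alignment (Lim et al., 2024). We determine how far this can be turned into a guarantee about the loss landscape. We consider multi-layer perceptrons with 1-Lipschitz elementwise activations and loss, standard Gaussian inputs in $\mathbb R^d$, and a teacher that depends on $m$ random orthonormal directions. Let $n$ be the first-layer width, with $m+\log n$ at most a small constant times $d$. For any masks and frozen values, with high probability over the teacher, every network has a *twin* for each orthogonal symmetry of the teacher. The twin has the same frozen weights, and at depth $L$ and path norm $R$ its loss differs by $O\big(LR/\log\frac{d}{m+\log n}\big)$. For the teacher $|u\cdot x|$, their midpoint is no better than a constant predictor, up to an error of this size. Conversely, we construct an architecture of polynomial width that fits this teacher with path norm $O(\log d)$ and whose near-optimal solutions are all linearly connected. So for this teacher, at a suitable constant depth and tolerance, connecting all good solutions by freezing weights takes path norm $\Theta(\log d)$ at polynomial width, and width $e^{\Theta(d)}$ at constant path norm.

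## 1 Introduction

A trained neural network is seldom the only good solution of its task. Reordering its hidden neurons gives many others, and averaging two of them usually destroys what they have learned. Such parameter symmetries are thought to account for much of the loss barrier between independently trained networks [1, 2].

Lim et al. [3] proposed to remove these symmetries from the architecture. Their $\mathbf W$-Asymmetric networks fix $n_{\rm fix}$ incoming weights of each neuron to random constants of scale $\kappa$, and train the rest without constraints. They prove that distinct nonzero mask rows leave no computation graph automorphisms when the fixed entries are zero. In experiments with large $\kappa$, they observe linear mode connectivity without alignment. One may hope that a good choice of masks and constants would go further, and leave a single basin of good solutions.

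We study this possibility for Gaussian inputs and random teachers, and obtain matching results in both directions.

1. **Symmetries of the teacher survive freezing.** At bounded depth and path norm, and first-layer width $e^{o(d)}$, every network has a twin of asymptotically equal loss in which the teacher's neurons have traded places (Theorems 1 and 2). This holds for all masks and frozen values, even when no two student neurons can compute the same function.

2. **Logarithmic path norm suffices to remove them.** For the teacher $|u\cdot x|$, nested masks and frozen later layers give an architecture in which the whole convex hull of the near-optimal solutions has low loss (Theorem 3). It has polynomial width, and its path norm matches the lower bound up to a constant.

These results describe which solutions exist. They do not say which ones an optimizer finds, so they are consistent with the experiments of [3].

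## 2 Background and Definitions

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letters $c,C$ and the $O(\cdot)$ notation refer to positive universal constants.

**Networks.** We consider MLPs with scalar output and weight matrices $W,W_2,\dots,W_L$. Each hidden neuron has its own bias and its own 1-Lipschitz activation, which may be the identity. The first layer $W$ has rows $w_1,\dots,w_n\in\mathbb R^d$, and the other widths are arbitrary. We write $\theta=(W,\phi)$, where $\phi$ collects all remaining parameters. The *path norm* [4] is

$$R(\theta)=\sum_{j=1}^n \big(\mathrm{abs}(W_L)\cdots \mathrm{abs}(W_2)\big)_j\,|w_j|,$$

with absolute values taken entrywise.

**Frozen weights.** An *architecture* fixes any set of weights and biases, in any layers, to any values. This includes $\mathbf W$-Asymmetric MLPs with every $n_{\rm fix}$ and $\kappa$. Let $P_j$ project onto the trainable coordinates of row $j$, and let $F_j$ hold its frozen values. We call $W$ *admissible* if

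$$w_j=F_j+P_jw_j\qquad\text{for all }j.$$

Theorems 1 and 2 allow arbitrary orthogonal projections $P_j$ with $P_jF_j=0$. Thus each row may be confined to any affine subspace.

**Tasks.** The input is $x\sim N(0,I_d)$. The teacher directions form a uniformly random matrix $U\in\mathbb R^{d\times m}$ with orthonormal columns, drawn after the architecture is fixed. The loss is

$$\mathcal L(\theta)=\mathbb E\,\ell(f_\theta(x),\xi),\qquad \xi=U^\top x,$$

where $\ell\ge0$ is 1-Lipschitz in its first argument and $\mathbb E\,\ell(0,\xi)<\infty$. Absolute and logistic losses are examples. A *symmetry of the teacher* is a matrix $g\in O(m)$ with $\ell(\cdot,g\xi)=\ell(\cdot,\xi)$ for all $\xi$.

For instance, if the label is $\sum_i\mathrm{ReLU}(\xi_i)$, then every permutation of the teacher's neurons is a symmetry. Our running example is the *two-neuron task*

$$\mathcal L(\theta)=\mathbb E\,\big|f_\theta(x)-|u\cdot x|\big|,\qquad |u\cdot x|=\mathrm{ReLU}(u\cdot x)+\mathrm{ReLU}(-u\cdot x).$$

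Here $m=1$, $U=u$, and $g=-1$ swaps the two neurons. The best constant predictor has loss $0.473\ldots$.

Throughout, we set

$$k=m+\log n,\qquad \varepsilon=\frac1{\log(d/k)},$$

and $C_0$ is a sufficiently large universal constant.

## 3 Related Work

**Removing parameter symmetries.** Besides the graph-based guarantee of [3], Ziyin et al. [5] show that a random offset combined with weight decay removes reflection symmetries of the loss. Both remove exact symmetries given by fixed linear or affine maps. Our twins are approximate and depend nonlinearly on the weights.

**Approximate symmetries of asymmetric networks.** The closest work is by Bürgin et al. [6]. They show that structurally asymmetric layers can retain many approximately equivalent solutions, and they give conditions for merging without alignment. Their main setting is one layer with inputs in a low-dimensional subspace, on which all neurons can realize the same functions at different weight costs. We treat full-dimensional inputs, where the function classes of different neurons may be disjoint and features cannot be reassigned one neuron at a time. Our bounds hold for the loss of a whole deep network under arbitrary masks, and come with matching constructions.

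**Width and linear mode connectivity.** Ferbach et al. [7] bound the width needed for connectivity after permutation. Ito et al. [8] observe unaligned connectivity in wide trained networks, after temperature calibration. Zhao et al. [9] construct barriers between minima from exact rescaling symmetries, which frozen weights need not preserve. When the first layer is entirely frozen, a network is its own twin, and Theorem 2 becomes an approximation lower bound of the kind known for fixed features [10, 11].

**Techniques.** The gradual rotation in our proof is inspired by Berg's technique in operator theory [12]. We combine it with an energy increment argument as in Hilbert space regularity lemmas [13], and with Gaussian interpolation as in [14]. Our construction uses the triangle criterion for balanced signed graphs [15].

## 4 Twin Networks

### 4.1 Twins of the First Layer

Without frozen weights, the map $w_j\mapsto w_j+U(g-I)U^\top w_j$ preserves the loss exactly. Applying this update only to trainable entries changes the loss by at most $2R\max_j\|(I-P_j)U\|$. This is useful when few entries are frozen, since $\mathbb E|(I-P_j)u|^2=n_{\rm fix}/d$. It does not tend to zero when a constant fraction is frozen. The following theorem needs no assumption on the masks.

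**Theorem 1.** *Fix any $P_j,F_j$, and suppose $d\ge C_0k$. With probability at least $1-e^{-\sqrt d}$ over $U$, the following holds. For every admissible $W$ and every $g\in O(m)$, there is an admissible $W'$ such that for all $j,l$,*

$$\big|\langle w'_j,w'_l\rangle-\langle w_j,w_l\rangle\big|\le C\varepsilon^2|w_j||w_l|,\tag{1}$$

$$\big|U^\top w'_j-g\,U^\top w_j\big|\le C\varepsilon^2|w_j|.\tag{2}$$

We call $W'$ a *twin* of $W$. By (1), each row keeps its length up to a factor $1+O(\varepsilon^2)$. The path norm and the Frobenius norm are therefore nearly unchanged. All proofs are in Appendix A.

### 4.2 Extension to Deep Networks

The same twin works for every choice of the later layers.

**Theorem 2.** *On the event of Theorem 1, let $\theta=(W,\phi)$ be any network with admissible $W$, depth $L$ and path norm $R$. Let $g$ be a symmetry of the teacher, and put $\theta'=(W',\phi)$. Then*

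$$|\mathcal L(\theta')-\mathcal L(\theta)|\le CLR\varepsilon.$$

*If also $g^2=I$, and $\Pi=(I+g)/2$, then*

$$\mathcal L\big(\tfrac12\theta+\tfrac12\theta'\big)\ge\inf_\psi\mathbb E\,\ell(\psi(\Pi\xi),\xi)-CR\varepsilon^2,$$

*where the infimum is over all measurable functions $\psi$.*

In other words, the midpoint loses whatever was learned about the directions that $g$ reverses. For the two-neuron task, the midpoint barrier used in [3] satisfies

$$\mathcal L\big(\tfrac12\theta+\tfrac12\theta'\big)-\tfrac12\big(\mathcal L(\theta)+\mathcal L(\theta')\big)\ge0.47-\mathcal L(\theta)-CLR\varepsilon.$$

For this task we also have $\mathbb E|f_\theta-f_{\theta'}|\le2\mathcal L(\theta)+CLR\varepsilon$. So on well-fitted networks, passing to the twin is an approximate parameter symmetry.

### 4.3 Optimality of the Rate

The error $\varepsilon$ decays slowly. Its order cannot be improved in either theorem, at any width from quadratic to exponential.

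**Proposition 1.** *Consider the two-neuron task with $d$ sufficiently large, $n\ge d^2$ and $d\ge C_0k$. There is a masked first layer of width $n$ with the following property. For every unit vector $u$, there is a network $(W,\phi)$ of constant depth and path norm $O(1)$, with $W$ admissible and $w_1=u$, such that every admissible $W'$ with $\langle w_1',u\rangle\le0$ satisfies*

$$\mathcal L(W',\phi)\ge\mathcal L(W,\phi)+c\varepsilon,$$

*and has $|\langle w'_j,w'_l\rangle-\langle w_j,w_l\rangle|>c\varepsilon^2|w_j||w_l|$ for some $j,l$.*

Here $\phi$ depends on $u$ and is held fixed. The next section gives an architecture with no twins anywhere in its low-loss region.

## 5 Linear Mode Connectivity without Alignment

**Background.** The experiments of [3] compare pairs of trained networks. A guarantee that comes from the architecture alone, whatever the optimizer, has to cover all good solutions. We ask only that their midpoints beat a constant predictor by a small margin.

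**Definition 1.** Let $0<\delta\le0.4$. An architecture *connects* the two-neuron task $u$ at tolerance $\delta$ and norm $R$ if:

- some parameter of path norm at most $R$ has loss at most $\delta/2$, and
- the midpoint of any two parameters of loss at most $\delta$ has loss at most $0.4$.

**Construction.** We keep $d$ copies of the teacher direction and force copy $a$ to be $\mathrm{sign}(u_a)\,u$, which is unchanged by $u\mapsto-u$. Reading one coordinate of a copy directly would require amplifying a signal of size $d^{-1/2}$. Instead, we split each copy down a binary tree of nested masks, at constant path norm per level. A test on triples of coordinates then fixes the signs.

**Theorem 3.** *For all sufficiently large $d$, there is an architecture of constant depth, first-layer width $2d^2$ and $O(d^3)$ neurons, with identity, ReLU and absolute value activations. Only first-layer weights are trainable. With probability at least $1-e^{-\sqrt d}$ over $u$, the two-neuron task satisfies:*

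1. *Some parameter has loss zero and path norm $O(\log d)$.*
2. *For every $0<\delta\le c$, every parameter in the convex hull of $\{\theta:\mathcal L(\theta)\le\delta\}$ has loss at most $C(\sqrt\delta+d^{-1/4})$.*

**Results.** Together, Theorems 2 and 3 give the cost of connectivity.

**Corollary 1.** *Suppose an architecture of depth $L$ and first-layer width $n$ connects the two-neuron task at tolerance $\delta$ and norm $R$, with probability greater than $e^{-\sqrt d}$ over $u$. Then*

$$1+\log n\ge c\,d\,e^{-CLR/\delta}.$$

*Consequently, fix a sufficiently small $\delta$ and a sufficiently large $L$, and require success with probability at least $1/2$. As $d\to\infty$, the least norm achievable at polynomial width is $\Theta(\log d)$. The least first-layer width achievable at a fixed norm $R\ge1$ is $e^{\Theta(d)}$. The constants in $\Theta$ may depend on the fixed quantities.*

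The lower bound uses only pairs with identical later layers and nearly equal row norms. It does not rely on unused neurons or badly scaled weights.

## 6 Discussion

In our setting, removing computation graph automorphisms is much easier than removing the modes associated with them. The masks and the scale $\kappa$ enter Theorem 2 only through the path norm. If two training runs of bounded depth and path norm, and subexponential width, fit the two-neuron task and interpolate well, then the optimizer has chosen consistently among modes that are still present.

Theorem 3 shows that the design of the masks is worth studying. It remains open how large the path norm must be for the independent random masks of [3] to connect all good solutions. Our lower bound applies to them, but our construction uses nested masks.

## References

[1] R. Entezari, H. Sedghi, O. Saukh, B. Neyshabur. The role of permutation invariance in linear mode connectivity of neural networks. ICLR, 2022.

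[2] S. Ainsworth, J. Hayase, S. Srinivasa. Git Re-Basin: Merging models modulo permutation symmetries. ICLR, 2023.

[3] D. Lim, T. Putterman, R. Walters, H. Maron, S. Jegelka. The empirical impact of neural parameter symmetries, or lack thereof. NeurIPS, 2024. arXiv:2405.20231.

[4] B. Neyshabur, R. Tomioka, N. Srebro. Norm-based capacity control in neural networks. COLT, 2015.

[5] L. Ziyin, Y. Xu, I. Chuang. Remove symmetries to control model expressivity and improve optimization. ICLR, 2025.

[6] V. Bürgin, D. Herbst, Y.-W. E. Lin, S. Jegelka. Beyond structural symmetries: Linear mode connectivity via neuron identifiability. ICML, 2026. arXiv:2606.04754.

[7] D. Ferbach, B. Goujaud, G. Gidel, A. Dieuleveut. Proving linear mode connectivity of neural networks via optimal transport. AISTATS, 2024.

[8] A. Ito, M. Yamada, D. Chijiwa, A. Kumagai. Do we really need permutations? Impact of model width on linear mode connectivity. ICLR, 2026.

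[9] B. Zhao, N. Dehmamy, R. Walters, R. Yu. Understanding mode connectivity via parameter space symmetry. arXiv:2505.23681, 2025.

[10] A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inform. Theory, 1993.

[11] G. Yehudai, O. Shamir. On the power and limitations of random features for understanding neural networks. NeurIPS, 2019.

[12] I. D. Berg. On approximation of normal operators by weighted shifts. Michigan Math. J., 1975.

[13] L. Lovász, B. Szegedy. Szemerédi's lemma for the analyst. Geom. Funct. Anal., 2007.

[14] S. Chatterjee. An error bound in the Sudakov–Fernique inequality. Preprint, 2005.

[15] F. Harary. On the notion of balance of a signed graph. Michigan Math. J., 1953.

[16] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups.* Cambridge University Press, 2019.

[17] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Ann. Probab., 1990.

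## Appendix A: Proofs of Theoretical Results

### A.1 Twins of the First Layer (Theorem 1)

#### A.1.1 Proof sketch

To reverse $u$ while respecting the masks, we must also reverse $P_ju$, then $P_lP_ju$, and their linear combinations. These may span all of $\mathbb R^d$, including the frozen vectors that cannot move. However, for random $u$ it takes large coefficients to reach a frozen vector. We therefore sort combinations into $T\asymp1/\varepsilon$ scales by the size of their coefficients. We rotate the first scale by $\pi$, and reduce the angle by $\pi/T$ at each further scale. A second random frame supplies the directions to rotate through.

#### A.1.2 Random frames

Let

$$\mathcal A=\{2^{-r}P_{j_1}\cdots P_{j_r}: r\ge0,\ j_1,\dots,j_r\in[n]\}.$$

This set contains $I$ and is closed under products and transposes. Put $\eta=C_1(k/d)^{1/4}$ for a large universal constant $C_1$.

**Lemma 1.** *Let $\mathcal B$ be a set of at most $n+5^m$ unit vectors. With probability at least $1-e^{-\sqrt d}$, for all $A\in\mathcal A$ and $b\in\mathcal B$,*

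$$\Big\|U^\top AU-\frac{\operatorname{tr}A}{d}I\Big\|\le\eta,\qquad|U^\top Ab|\le\eta.$$

*Proof.* Realize $U$ as the first $m$ columns of a Haar matrix in $SO(d)$. A function on $SO(d)$ that is $\lambda$-Lipschitz in Frobenius norm deviates from its mean by more than $s$ with probability at most $2e^{-cds^2/\lambda^2}$ [16, Theorem 5.17].

Let $a,a'$ range over a $1/4$-net of the unit sphere of $\mathbb R^m$, of size at most $9^m$. The functions $\langle Ua,AUa'\rangle$ and $\langle Ua,Ab\rangle$ have means $\langle a,a'\rangle\operatorname{tr}A/d$ and $0$. It suffices that each be within $\eta/2$ of its mean.

Products of length $r$ give at most $e^{C(r+1)k}$ such functions, each $2^{1-r}$-Lipschitz. So the failure probability is at most

$$\sum_{r\ge0}2\exp\big(C(r+1)k-c\,4^rC_1^2\sqrt{dk}\big).$$

Since $\sqrt{dk}\ge\max(k,\sqrt d)$, this is at most $e^{-\sqrt d}$ for large $C_1$. ∎

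The event of Theorem 1 is the event of Lemma 1 with $\mathcal B=\{F_j/|F_j|:F_j\ne0\}$. It does not depend on $W$ or $g$. We now fix such a $U$.

#### A.1.3 Constructing the twin

Every $g\in O(m)$ is a product of two orthogonal involutions, since it decomposes into signs and planar rotations. Applying the involution case twice only changes the constants in (1) and (2). So assume $g^2=I$, and let $V$ be the $(-1)$-eigenspace of $g$.

Zero rows are left unchanged. We rescale every other $w_j$, together with $F_j$, so that $|w_j|=1$. Then $|F_j|\le1$.

Define

$$K=\operatorname{conv}\{AUa:A\in\mathcal A,\ a\in V,\ |a|\le1\}.$$

This set is compact, convex and symmetric, and $P_jK\subseteq2K$ for all $j$. By Lemma 1, for $z\in K$ and unit $a\perp V$,

$$|\langle z,F_j\rangle|\le\eta,\qquad|\langle z,Ua\rangle|\le\eta.\tag{3}$$

**Copies.** Apply Lemma 1 again, with $\mathcal B$ consisting of the rows $w_j$ and a $1/2$-net of the unit sphere in the range of $U$. Fix a frame $\tilde U$ satisfying its conclusion. In particular, $\|\tilde U^\top AU\|\le2\eta$ for all $A\in\mathcal A$.

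Any $z\in\lambda K$ can be written as $\sum_i\lambda_iA_iUa_i$, with $\sum_i|\lambda_i|\le\lambda$ and $A_i,a_i$ as in the definition of $K$. We call $\tilde z=\sum_i\lambda_iA_i\tilde Ua_i$ a *copy of $z$ at level $\lambda$*. Then $P_j\tilde z$ is a copy of $P_jz$ at level $2\lambda$.

Let $\tilde z,\tilde z'$ be copies of $z,z'$ at level $\lambda\ge1$. Expanding the sums, and using that $\mathcal A$ is closed under products and transposes, gives

$$|\langle\tilde z,\tilde z'\rangle-\langle z,z'\rangle|,\quad|\langle\tilde z,z'\rangle|,\quad|\langle\tilde z,w_l\rangle|,\quad|U^\top\tilde z|\ \le\ 2\lambda^2\eta.\tag{4}$$

**Scales.** Let $T=\lfloor\frac1{16}\log_2(d/k)\rfloor$. For large $C_0$ we have $T\ge1$ and $T\asymp1/\varepsilon$. Also,

$$4^T\eta\le C_1(k/d)^{1/8}=O(T^{-2}).\tag{5}$$

For $0\le t\le T$, let $s_{j,t}$ be the point of $2^tK$ nearest to $w_j$. Put $r_{j,t}=w_j-s_{j,t}$ and $E_{j,t}=\langle r_{j,t},s_{j,t}\rangle$. The optimality condition for projection onto a convex set gives $E_{j,t}\ge0$ and

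$$|\langle r_{j,t},z\rangle|\le2^{-t}E_{j,t}\qquad(z\in K).\tag{6}$$

In particular $\langle r_{j,t},s_{j,t-1}\rangle\le E_{j,t}/2$, so

$$|r_{j,t-1}|^2\ge|r_{j,t}|^2+2\langle r_{j,t},s_{j,t}-s_{j,t-1}\rangle\ge|r_{j,t}|^2+E_{j,t}.$$

Summing over $t$ and using $|r_{j,0}|\le1$,

$$\sum_{t=1}^TE_{j,t}\le1.\tag{7}$$

Let $p_{j,t}=P_js_{j,t}\in2^{t+1}K$. Let $\tilde p_{j,t}=P_j\tilde s_{j,t}$, where $\tilde s_{j,t}$ is a copy of $s_{j,t}$ at level $2^t$. By admissibility, the remainder is

$$q_{j,t}:=w_j-p_{j,t}=F_j+P_jr_{j,t}.$$

From (3), (6) and $P_jK\subseteq2K$,

$$|\langle q_{j,t},z\rangle|\le\eta+2^{1-t}E_{j,t}\qquad(z\in K).\tag{8}$$

**Rotation.** Let $\zeta_t=-e^{i\pi t/T}$, so that $\zeta_0=-1$ and $\zeta_T=1$. For $1\le t\le T$, write $c_t=\zeta_{t-1}-\zeta_t=\alpha_t+i\beta_t$ with $\alpha_t,\beta_t$ real. Then

$$|c_t|\le\pi/T,\qquad|\alpha_t|\le\pi^2t/T^2,\qquad\sum_t\alpha_t=-2.$$

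We define

$$w'_j=w_j+\sum_{t=1}^T\big(\alpha_tp_{j,t}+\beta_t\tilde p_{j,t}\big).$$

The added vector lies in the range of $P_j$, so $W'$ is admissible.

#### A.1.4 Verifying the bounds

**Inner products.** Expand $\langle w'_j,w'_l\rangle$ and apply (4) at level $2^{T+1}$. Since $\sum_t|c_t|\le\pi$, the difference $\langle w'_j,w'_l\rangle-\langle w_j,w_l\rangle$ equals, up to $O(4^T\eta)$,

$$\sum_t\alpha_t\big(\langle p_{j,t},w_l\rangle+\langle w_j,p_{l,t}\rangle\big)+\sum_{t,t'}\operatorname{Re}(c_t\bar c_{t'})\langle p_{j,t},p_{l,t'}\rangle.$$

This is $\Gamma_{jl}+\Gamma_{lj}$, where

$$\Gamma_{jl}=\sum_t\alpha_t\langle p_{j,t},w_l\rangle+\sum_{t\le t'}\omega_{tt'}\langle p_{j,t},p_{l,t'}\rangle,$$

with $\omega_{tt}=|c_t|^2/2$ and $\omega_{tt'}=\operatorname{Re}(c_t\bar c_{t'})$ for $t<t'$.

Substitute $p_{l,t'}=w_l-q_{l,t'}$. Since $\sum_{t'>t}c_{t'}=\zeta_t-1$, the coefficient of $\langle p_{j,t},w_l\rangle$ becomes

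$$\operatorname{Re}(c_t\bar\zeta_t)+\tfrac12|c_t|^2=\tfrac12\big(|\zeta_{t-1}|^2-|\zeta_t|^2\big)=0.$$

Only the terms with $q_{l,t'}$ remain. By (8) and (7),

$$|\Gamma_{jl}|\le\frac{\pi^2}{T^2}\sum_{t\le t'}2^{t+1}\big(\eta+2^{1-t'}E_{l,t'}\big)\le\pi^22^{T+1}\eta+\frac{8\pi^2}{T^2}.$$

With (5), this proves (1).

**Teacher directions.** For unit $a\perp V$, (3) and (4) give $\langle w'_j-w_j,Ua\rangle=O(4^T\eta)$. For unit $a\in V$, using $\sum_t\alpha_t=-2$ and (4),

$$\langle w'_j+w_j,Ua\rangle=-\sum_t\alpha_t\langle q_{j,t},Ua\rangle+O(4^T\eta).$$

As $Ua\in K$, (8) and (7) bound the sum in absolute value by

$$\pi\eta+\frac{\pi^2}{T^2}\sum_t t\,2^{1-t}=O(T^{-2}).$$

This proves (2). ∎

### A.2 Deep Networks (Theorem 2)

**Lemma 2.** *Let $h:\mathbb R^n\to\mathbb R$ map the first-layer preactivations of a depth-$L$ network to its output, followed by a 1-Lipschitz function. Let $R$ be the path norm computed with numbers $\nu_j>0$ in place of $|w_j|$. Let $Z,Z'$ be centered Gaussian vectors whose covariances satisfy $|\Sigma_{jl}-\Sigma'_{jl}|\le\tau^2\nu_j\nu_l$ for some $\tau>0$. Then*

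$$|\mathbb Eh(Z)-\mathbb Eh(Z')|\le3LR\tau.$$

*Proof.* Treat the final 1-Lipschitz function as the activation of the output neuron. Extend $\nu$ to later neurons by letting $\nu_v$ be the sum, over incoming edges $v'\to v$, of the absolute weight times $\nu_{v'}$. Neurons with $\nu_v=0$ are constant and can be absorbed into biases.

Let $\pi_v$ be the sum, over paths from $v$ to the output, of the products of absolute weights. In each layer, $\sum_v\pi_v\nu_v=R$.

Convolve each activation $\sigma_v$ with a Gaussian of standard deviation $\tau\nu_v$. This changes $\sigma_v$ by at most $\tau\nu_v$, and hence changes $h$ by at most $LR\tau$. The new activations satisfy $|\sigma_v'|\le1$ and $|\sigma_v''|\le1/(\tau\nu_v)$.

Let $z_v$ and $a_v$ be the preactivation and output of $v$ in the smoothed network. The chain rule gives

$$\partial_{jl}h=\sum_v\frac{\partial h}{\partial a_v}\,\sigma_v''(z_v)\,\partial_jz_v\,\partial_lz_v.$$

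We have $|\partial h/\partial a_v|\le\pi_v$ and $\sum_j\nu_j|\partial_jz_v|\le\nu_v$. Hence $\sum_{j,l}\nu_j\nu_l|\partial_{jl}h|\le LR/\tau$.

Taking $Z,Z'$ independent, Gaussian integration by parts gives

$$\mathbb Eh(Z')-\mathbb Eh(Z)=\frac12\int_0^1\sum_{j,l}(\Sigma'_{jl}-\Sigma_{jl})\,\mathbb E\,\partial_{jl}h\big(\sqrt s\,Z'+\sqrt{1-s}\,Z\big)\,ds.$$

This is at most $LR\tau/2$ in absolute value. Undoing the smoothing adds at most $2LR\tau$. ∎

*Proof of Theorem 2.* Zero rows give constant neurons in both networks, so we discard them. Moving each row $j$ by at most $\tau|w_j|$ changes the loss by at most $R\tau$, because the activations and the loss are 1-Lipschitz.

Write $w_j=Uv_j+w_j^\perp$ and $w'_j=Uv'_j+w_j'^\perp$, with the last terms orthogonal to the range of $U$. By (2), replacing each $v'_j$ by $gv_j$ changes $\mathcal L(\theta')$ by $O(R\varepsilon^2)$.

The vector $\xi$ is independent of the component $x^\perp$ of $x$ orthogonal to $U$, and both its law and $\ell$ are invariant under $g$. We may therefore replace $gv_j$ by $v_j$ without changing the loss.

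The two networks now have preactivations

$$\langle v_j,\xi\rangle+w_j^\perp\cdot x\qquad\text{and}\qquad\langle v_j,\xi\rangle+w_j'^\perp\cdot x.$$

By (1) and (2), the covariances of the second terms differ by $O(\varepsilon^2)|w_j||w_l|$. Condition on $\xi$ and absorb the first terms into the biases. Lemma 2, with $\nu_j=|w_j|$ and $\tau=C\varepsilon$, proves the first claim.

For the second claim, (2) shows that the midpoint rows $\bar w_j$ satisfy $|(I-\Pi)U^\top\bar w_j|\le C\varepsilon^2|w_j|$. Deleting these components changes the loss by $O(R\varepsilon^2)$. The resulting network depends only on $\Pi\xi$ and $x^\perp$. Conditioning on $x^\perp$ shows that its loss is at least the stated infimum. ∎

### A.3 Constructions

#### A.3.1 Enforcing constraints through the output

Both constructions use the function

$$\gamma(s,t)=\tfrac12\big(|s+t|-|s-t|\big)=\operatorname{sign}(st)\min(|s|,|t|),$$

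which is 1-Lipschitz in each argument. Call $\Phi$ a *penalty* if it is a nonnegative linear combination of functions $\min_{i\le3}|v_i\cdot x|$, where the $v_i$ may coincide. Each such function satisfies

$$\tfrac1{12}\min_i|v_i|\le\mathbb E\min_i|v_i\cdot x|\le\Big(\mathbb E\min_i|v_i\cdot x|^2\Big)^{1/2}\le\min_i|v_i|.\tag{9}$$

The first inequality holds because each event $|v_i\cdot x|<|v_i|/6$ has probability at most $1/6$.

**Lemma 3.** *Let $f_0$ be even, let $\Phi$ be a penalty, and put $f=f_0+\gamma(\Phi,x_1)$ and $y=|u\cdot x|$. For a universal $c_\star\in(0,1)$,*

$$\max\big\{\mathbb E|f_0-y|,\ c_\star\min(\mathbb E\Phi,1)\big\}\le\mathbb E|f-y|\le\mathbb E|f_0-y|+\mathbb E\Phi.$$

*Proof.* The upper bound follows from $|\gamma(\Phi,x_1)|\le\Phi$.

Since $f_0-y$ is even and $\gamma(\Phi,x_1)$ is odd, averaging over $\pm x$ gives

$$\mathbb E|f-y|=\mathbb E\max\big\{|f_0-y|,\ \min(\Phi,|x_1|)\big\}.$$

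By (9) and Minkowski's inequality, $(\mathbb E\Phi^2)^{1/2}\le12\,\mathbb E\Phi$. The Paley–Zygmund inequality then gives $\Phi\ge\mathbb E\Phi/2$ with probability at least $1/576$. With probability at least $1/1152$, this holds together with $|x_1|\ge1/1152$. The lower bound follows. ∎

Below, $u_S$ is $u$ with its coordinates outside $S$ set to zero. A row *supported on $S$* has those coordinates frozen to zero and the others trainable. First-layer activations are the identity, and identity neurons carry values to later layers.

#### A.3.2 Proof of Proposition 1

Put $\rho=c_\star/4$. Partition $[d]$ into $\lceil d/b\rceil$ blocks of size at most $b=\lfloor c\log n\rfloor$, and make them the leaves of a balanced binary tree. Identify each node with the union of the leaves below it. The tree has $H\le C/\varepsilon$ levels.

The first layer has:

- a row $w_S$ supported on $S$ for each node, with $w_1$ at the root;
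- for each leaf $S$, fully frozen rows forming a $\rho$-net of the unit sphere of $\mathbb R^S$;
- a fully frozen row that reads $x_1$.

This is at most $2d+d(3/\rho)^b\le n$ rows, if $c$ is small and $d$ is large. We pad with frozen zero rows.

Given $u$, set $w_S=u_S$. For each leaf, choose a net vector $F_S$ with $\big|u_S-|u_S|F_S\big|\le\rho|u_S|$. Let $\hat u=\sum_{\text{leaves}}|u_S|F_S$, so that $\langle\hat u,u\rangle\ge1-\rho$. Define

$$\Delta_S=\begin{cases}w_S-w_{S'}-w_{S''}&\text{if $S$ has children }S',S'',\\ w_S-|u_S|F_S&\text{if $S$ is a leaf.}\end{cases}$$

The later layers compute

$$f=|w_1\cdot x|+\gamma(\Phi,x_1),\qquad\Phi=\frac1H\sum_S|u_S|\,|\Delta_S\cdot x|.$$

Since $\sum_S|u_S|^2\le H$, the path norm is $O(1)$. Also $\sum_S|u_S||\Delta_S|\le\rho$, so $\mathcal L(W,\phi)\le\rho/H$.

Now let $W'$ be admissible with $\langle w_1',u\rangle\le0$, and define $\Delta'_S$ from its rows by the same formulas. Each $\Delta'_S$ is supported on $S$, and they sum to $w'_1-\hat u$. Hence

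$$\sum_S|u_S||\Delta'_S|\ge|\langle w'_1-\hat u,u\rangle|\ge\tfrac34.\tag{10}$$

Lemma 3 gives $\mathcal L(W',\phi)\ge c_\star/(2H)$. This exceeds $\mathcal L(W,\phi)$ by at least $c_\star/(4H)\ge c\varepsilon$.

Finally, suppose that every inner product changes by at most $\tau^2|w_j||w_l|$. Each $\Delta_S$ is a combination of rows in which the terms have total length at most $3|u_S|$. So $|\Delta'_S|\le|\Delta_S|+3\tau|u_S|$. Then (10) gives $3/4\le\rho+3\tau H$, so $\tau\ge1/(6H)\ge c\varepsilon$. ∎

#### A.3.3 Proof of Theorem 3

**The architecture.** Take a balanced binary tree whose leaves are the singletons of $[d]$. For each $a\in[d]$ and each node $S$, include a row $w_{a,S}$ supported on $S$. Add $d$ fully frozen rows that read the coordinates of $x$. This gives $d(2d-1)+d=2d^2$ rows.

Write $w_a=w_{a,[d]}$. For an internal node $S$ with children $S',S''$, let $\Delta_{a,S}=w_{a,S}-w_{a,S'}-w_{a,S''}$. Sums over $S$ below range over internal nodes.

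Let $X_{ab}$ be $\sqrt d$ times the single trainable entry of $w_{a,\{b\}}$, and let $\bar X_{ab}$ be its truncation to $[-1,1]$. The network can compute

$$Y_{ab}=\gamma\big(\sqrt d\,w_{a,\{b\}}\cdot x,\ x_b\big)=\bar X_{ab}|x_b|.$$

It can also compute

$$\varphi(s,t,z)=\mathrm{ReLU}\big(-\gamma(\gamma(s,t),z)\big)=\mathbf 1[stz<0]\min(|s|,|t|,|z|),$$

which is 1-Lipschitz in each argument. With all averages taken over $[d]$, define

$$\begin{aligned}
f_0&=\operatorname*{avg}_a|w_a\cdot x|,&
\Phi_1&=\operatorname*{avg}_a\sum_S\sqrt{|S|/d}\;|\Delta_{a,S}\cdot x|,\\
\Phi_2&=\operatorname*{avg}_{a,b}\big||w_a\cdot x|-|w_b\cdot x|\big|,&
\Phi_3&=\operatorname*{avg}_{a,b,r}\varphi(Y_{ab},Y_{br},Y_{ra}).
\end{aligned}$$

The output is $f=f_0+\gamma(\Phi,x_1)$, where $\Phi=\Phi_1+\Phi_2+\Phi_3$. All later weights and all biases are frozen, and none depends on $u$. The depth is constant and there are $O(d^3)$ neurons. The function $\Phi$ is a penalty, because

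$$\big||s|-|t|\big|=\min(|s-t|,|s+t|).\tag{11}$$

**An exact solution.** Let $w^*_{a,S}=\operatorname{sign}(u_a)u_S$, with $\operatorname{sign}(0)=1$. Then $f_0=|u\cdot x|$ and $\Phi_1=\Phi_2=0$. Also $X_{ab}X_{br}X_{ra}=d^{3/2}|u_au_bu_r|\ge0$, so $\Phi_3=0$. The loss is zero.

By Cauchy–Schwarz, each tree level contributes at most $3$ to the path norm of $\Phi_1$. The other terms contribute $O(1+\operatorname{avg}_b\sqrt d\,|u_b|)=O(1)$. This proves the first claim.

**The event on $u$.** With probability at least $1-e^{-\sqrt d}$,

$$\frac1d\#\{a:\sqrt d\,|u_a|<\tau\}\le2\tau+d^{-1/4}\qquad\text{for all }\tau>0.\tag{12}$$

To see this, write $u=G/|G|$ with $G$ standard Gaussian. We have $|G|\le2\sqrt d$ except with probability $e^{-d/2}$, and $\mathbb P(|G_a|<2\tau)\le2\tau$. By the Dvoretzky–Kiefer–Wolfowitz inequality [17], the empirical distribution function of the $|G_a|$ is uniformly within $d^{-1/4}$ of its mean, except with probability $2e^{-2\sqrt d}$. We assume (12) from now on.

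**A convex upper bound on the loss.** The vectors $\Delta_{a,S}$ sum to $w_a-\sum_bw_{a,\{b\}}$, and the $\ell_1$ norm of $\Delta_{a,S}$ is at most $\sqrt{|S|}\,|\Delta_{a,S}|$. So for either sign $s$,

$$\operatorname*{avg}_b|X_{ab}-s\sqrt d\,u_b|\le|w_a-su|+\sum_S\sqrt{|S|/d}\;|\Delta_{a,S}|.\tag{13}$$

Define the convex function

$$D(W)=\operatorname*{avg}_a\Big(|w_a-\operatorname{sign}(u_a)u|+\sum_S\sqrt{|S|/d}\;|\Delta_{a,S}|\Big).$$

Comparing with the exact solution gives $\mathbb E\big|f_0-|u\cdot x|\big|\le D$, $\mathbb E\Phi_1\le D$ and $\mathbb E\Phi_2\le2D$. By (13), also $\mathbb E\Phi_3\le3D$. Thus $\mathcal L\le7D$ on the whole parameter space.

**Low loss forces $D$ to be small.** Suppose $\mathcal L(W)\le\delta<c_\star$. By Lemma 3, both $\mathbb E\big|f_0-|u\cdot x|\big|$ and $\mathbb E\Phi$ are $O(\delta)$. Using $\Phi_2$,

$$\operatorname*{avg}_a\mathbb E\big||w_a\cdot x|-|u\cdot x|\big|=O(\delta).$$

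By (11) and (9), there are signs $s_a$ with $\operatorname{avg}_a|w_a-s_au|=O(\delta)$. Using $\Phi_1$ and (13), we get $\operatorname{avg}_{a,b}|X_{ab}-s_a\sqrt d\,u_b|=O(\delta)$.

Put $\chi_a=s_a\operatorname{sign}(u_a)$ and $\mu_a=\min(\sqrt d\,|u_a|,1)$. The bound on $\mathbb E\Phi_3$ and (9) give

$$\operatorname*{avg}_{a,b,r}\varphi(\bar X_{ab},\bar X_{br},\bar X_{ra})=O(\delta).$$

Replacing each $\bar X_{ab}$ by $s_a\operatorname{sign}(u_b)\mu_b$ changes this average by $O(\delta)$. The minimum of three numbers in $[0,1]$ is at least their product, so

$$\operatorname*{avg}_{a,b,r}\ \mu_a\mu_b\mu_r\,\frac{1-\chi_a\chi_b\chi_r}{2}=O(\delta).$$

Let $\bar\mu=\operatorname{avg}_a\mu_a$ and $\beta=\operatorname{avg}_a\mu_a\mathbf 1[\chi_a=-1]$. The left side equals

$$\tfrac12\big(\bar\mu^3-(\bar\mu-2\beta)^3\big)\ge\tfrac34\bar\mu^2\beta.$$

For large $d$, (12) with $\tau=1/8$ gives $\bar\mu\ge1/16$. Hence $\beta=O(\delta)$.

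Now apply (12) with $\tau=\sqrt\delta$. The fraction of indices with $\chi_a=-1$ is at most $\beta/\sqrt\delta+2\sqrt\delta+d^{-1/4}$. Together with the bounds on $\operatorname{avg}_a|w_a-s_au|$ and $\mathbb E\Phi_1$, this gives

$$D(W)=O(\sqrt\delta+d^{-1/4}).$$

Since $D$ is convex and $\mathcal L\le7D$, the second claim follows. ∎

### A.4 The Cost of Connectivity (Corollary 1)

Here $k=1+\log n$. If $d<C_0k$, the lower bound holds with $c=1/C_0$.

Otherwise, some task connected by the architecture lies in the event of Theorem 1. Take a parameter with loss at most $\delta/2$ and path norm at most $R$. Its twin for $g=-1$ belongs to the same architecture. By Theorem 2, the twin has loss at most $\delta/2+CLR\varepsilon$, and the midpoint has loss at least $0.47-CLR\varepsilon$. If $CLR\varepsilon<\delta/6$, this contradicts Definition 1. Hence $\log(d/k)\le6CLR/\delta$, which is the stated bound.

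At polynomial width, this forces $R=\Omega(\log d)$, and Theorem 3 attains $R=O(\log d)$.

At fixed $R$, it forces $n=e^{\Omega(d)}$. For the matching upper bound, freeze the first layer to a $(\delta/2)$-net of the unit sphere, use absolute value activations, and train only the output weights. The width is at most $(6/\delta)^d$. A single neuron gives loss at most $\delta/2$ with path norm $1$. The loss is convex, so midpoints of parameters with loss at most $\delta$ also have loss at most $\delta$. ∎

## Appendix B: Limitations

Our theorems concern population loss, Gaussian inputs, and a teacher drawn independently of the architecture. They do not cover normalization layers or convolutional weight sharing, both of which appear in the experiments of [3].

Theorem 2 is informative only when $LR$ is small compared with $\log(d/k)$. Our constructions show that at constant depth this range cannot be enlarged in general. The constants are not optimized, so the theorem gives no numerical prediction at the dimensions used in [3].

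The architecture of Theorem 3 is designed for the two-neuron task. It repeats masks across rows and freezes all later layers, so it is not an instance of the random masking scheme of [3]. We do not claim that gradient descent finds its minimum.
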